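# POWER DIVERGENCES FOR CORRELATED RESPONSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vos (1992) obtained a family of divergences for uncorrelated responses with variances $\mu_i^d$ by raising data and means to a common power. We ask whether this family survives a constant correlation matrix $R$, when the untransformed problem usually has no quasi-likelihood. Let $d<2$. By a power family we mean a continuous one-parameter group of homogeneous $C^1$ transformations of the positive orthant, with a common fixed point $b$, for which Vos's formula is again an $f$-divergence when its sums are replaced by the inner product $R^{-1}$. We prove that a power family fixing $b$ exists if and only if the generalized least squares weights $R_U^{-1}b_U$ are positive for every subset $U$ of the responses. It is then unique and explicit, and its construction extends every scalar $f$-divergence to correlated responses. The matrices for which some such $b$ exists are the hidden Minkowski matrices of linear complementarity theory. All exchangeable matrices qualify. The correlation function $\exp(-|t|^\alpha)$, $0<\alpha\le2$, qualifies for every finite design if and only if $\alpha\le1$.

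*Key words and phrases:* Quasi-likelihood, $f$-divergence, power divergence, working correlation, dual geometries, hidden Minkowski matrix.

## 1. Introduction

Suppose that $n$ responses have positive means $\mu_i$, variances proportional to $\mu_i^d$, and a constant positive definite correlation matrix $R$. Their variance matrix is proportional to

$$V(\mu)=\operatorname{diag}(\mu^{d/2})\,R\,\operatorname{diag}(\mu^{d/2}). \tag{1.1}$$

This is the working variance of Liang and Zeger (1986), and $d=1$ is the usual choice for counts. If $d\neq0$ and $R\neq I$, then $V^{-1}(\mu)$ is not a Hessian, so there is no quasi-likelihood and no deviance (McCullagh and Nelder (1989), Section 9.3). Known substitutes project the estimating function onto gradients (Li and McCullagh (1994)), integrate it along a chosen path (Hanfelt and Liang (1995)), or take a quadratic form in the marginal deviance residuals (Jørgensen and Lauritzen (2000)).

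The construction of Vos (1992) suggests another route. One applies the same map $f$ to the data and the mean, transforms the variance by the delta method, and uses the quasi-likelihood of the transformed problem if there is one. The resulting discrepancy is called the $f$-divergence. The definition allows $f$ to mix the responses, but the family that Vos develops, his equations (4.1)–(4.5), uses componentwise powers and a diagonal variance matrix. For $d=1$ it is the power divergence family of Cressie and Read (1984), which contains the Poisson deviance and the chi-square statistics of Pearson and Neyman. For which $R$ does this family have a counterpart?

Componentwise powers do not provide one. We therefore keep only their formal properties: they are homogeneous maps of the orthant onto itself, they compose by multiplying exponents, and they have a common fixed point $b$. We also keep the algebraic form of the divergence. For $d<2$ and continuously differentiable maps, these requirements can be met exactly when, for every subset of the responses, the generalized least squares estimator of $\gamma$ in the model with mean $\gamma b$ and variance $R$ has positive weights. The solution is then unique. It orders the responses greedily, regresses each on its predecessors, and takes powers of the rescaled residuals. Although the ordering depends on the point, the pieces fit together into a single divergence with a convex potential.

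Section 2 gives the definitions and the main theorem. The divergences are constructed in Section 3, and Section 4 shows that there is no other power family. Section 5 applies the criterion to common correlation structures. In Section 6 we show that, under Vos's large-count asymptotics, the resulting estimators agree to first order with the estimator of Liang and Zeger.

## 2. Power families and divergence

Throughout, $d<2$, $\kappa=1-d/2$ and $\Omega=(0,\infty)^n$. Powers of vectors and inequalities between vectors are componentwise. We work on the scale $x=\mu^\kappa$, where the delta method turns (1.1) into the constant matrix $\kappa^2R$. Put

$$\langle x,z\rangle=x'R^{-1}z,\qquad |x|^2=\langle x,x\rangle .$$

Unless stated otherwise, orthogonality, projections and adjoints (written $*$) refer to this inner product.

DEFINITION 2.1. Let $F$ be a $C^1$ diffeomorphism of $\Omega$ onto an open subset of $\mathbb R^n$, with Jacobian $J(x)$. Suppose that $\phi$ is a $C^2$ function with positive definite Hessian on a convex open set containing $F(\Omega)$, and that

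$$\nabla^2\phi(F(x))=\{J(x)RJ(x)'\}^{-1},\qquad x\in\Omega. \tag{2.1}$$

Then the *$F$-divergence* is

$$D(x,z)=\phi(F(x))-\phi(F(z))-\nabla\phi(F(z))'\{F(x)-F(z)\}. \tag{2.2}$$

The function $D$ does not depend on the choice of $\phi$, and it is positive unless $x=z$. On the original scale, $\bar D(y,\mu)=\kappa^{-2}D(y^\kappa,\mu^\kappa)$ is Vos's $f$-divergence for $f(\mu)=F(\mu^\kappa)$, and $-\bar D$ is a quasi-likelihood for the transformed data. We ask for less smoothness than Vos does, and Proposition 3.2 shows that this cannot be avoided.

Suppose that $F$ acts componentwise, through functions $f_i$. Then the $i$-th diagonal entry of (2.1) depends only on the $i$-th argument of $\phi$. Consequently the entry $(R^{-1})_{ij}/(f_i'f_j')$, $j\ne i$, does not depend on that argument. So $f_i$ is affine whenever response $i$ is correlated with some other response. In particular the untransformed problem, $F(x)=x^{1/\kappa}$, has no quasi-likelihood when $d\ne0$ and $R\ne I$.

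When $R=I$, put $\lambda=\kappa p$ and $q=2-p$. Vos's divergence (4.1) for the transformation $\mu^\lambda$ is then $\kappa^{-2}$ times

$$\frac{p|x|^2+q|z|^2-2\langle x^p,z^q\rangle}{2pq}.$$

This leads to the following definition.

DEFINITION 2.2. A *power family* for $R$ with *base point* $b\in\Omega$ is a collection of $C^1$ maps $F_p:\Omega\to\Omega$, $p>0$, such that $F_p(x)$ is continuous in $p$ for each $x$ and

(a) $F_1$ is the identity and $F_p\circ F_r=F_{pr}$;

(b) $F_p(cx)=c^pF_p(x)$ for $c>0$;

(c) $F_p(b)=b$;

(d) for $0<p<2$ and $q=2-p$, the $F_p$-divergence exists and equals

$$D_p(x,z)=\frac{p|x|^2+q|z|^2-2\langle F_p(x),F_q(z)\rangle}{2pq}. \tag{2.3}$$

For $R=I$, the ordinary powers form a power family with base point $\mathbf 1=(1,\dots,1)'$.

For $U\subset\{1,\dots,n\}$, write $R_U$ and $b_U$ for the corresponding principal submatrix and subvector.

DEFINITION 2.3. A vector $b$ is *admissible* for $R$ if $R_U^{-1}b_U>0$ for every nonempty $U$.

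THEOREM 2.1. *Let $R$ be a positive definite correlation matrix and let $b\in\Omega$. A power family for $R$ with base point $b$ exists if and only if $b$ is admissible. It is then unique, and*

$$F_p(x)=T\big((T^{-1}x)^p\big),$$

*where $T$ is the piecewise linear homeomorphism defined in (3.2).*

Admissible vectors are known in linear complementarity theory as $n$-step vectors. A symmetric positive definite matrix has one if and only if it is *hidden Minkowski*. This means that $RX=Y$ for some matrices $X,Y$ with nonpositive off-diagonal entries such that $u'X+v'Y>0$ for some $u,v\ge0$ (Pang and Chandrasekaran (1985), Morris and Lawrence (1989); see Cottle et al. (1992), Section 4.8). Thus $R$ has a power family exactly when it is hidden Minkowski. Our proofs use only Definition 2.3.

We shall need that definition in a second form. Let $\mathbb R^S$ be the space of vectors that vanish outside $S$, and let $\Pi_S$ be the orthogonal projection onto it. If $U$ is the complement of $S$, then

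$$\Pi_Sx=x-R_{\cdot U}R_U^{-1}x_U, \tag{2.4}$$

where $R_{\cdot U}$ consists of the columns of $R$ indexed by $U$. For $i\in S$, the coordinate $(\Pi_Sx)_i$ is therefore the residual from regressing $x_i$ on $x_U$. By block inversion it is a positive multiple of the $i$-th coordinate of $R_{U\cup\{i\}}^{-1}x_{U\cup\{i\}}$. Hence $b$ is admissible if and only if

$$(\Pi_Sb)_i>0\quad\text{for all $S$ and all } i\in S. \tag{2.5}$$

## 3. Construction of the divergences

In this section $b$ is admissible and $w_S=\Pi_Sb$. Given an ordering $\pi$ of the responses, put $S_k=\{\pi(k),\dots,\pi(n)\}$, $S_{n+1}=\emptyset$, and

$$E_k=\Pi_{S_k}-\Pi_{S_{k+1}},\qquad e_k=E_kb. \tag{3.1}$$

The $E_k$ are mutually orthogonal projections of rank one with sum $I$. By (2.5), the coordinate $\pi(k)$ of $e_k$ is positive. So $e_1,\dots,e_n$ is an orthogonal basis with sum $b$.

For $s\in\mathbb R^n$, choose $\pi$ so that the numbers $m_k=s_{\pi(k)}$ are nondecreasing, and define

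$$T(s)=\sum_km_ke_k=m_1b+\sum_{k\ge2}(m_k-m_{k-1})w_{S_k}, \tag{3.2}$$

$$K(s)=\sum_km_kE_k=m_1I+\sum_{k\ge2}(m_k-m_{k-1})\Pi_{S_k}. \tag{3.3}$$

The right sides show that ties may be broken in any way. The maps $T$ and $K$ are continuous and piecewise linear. They are the extensions, in the sense of Lovász (1983), of the set functions $w_S$ and $\Pi_S$.

LEMMA 3.1. *The map $T$ is a homeomorphism of $\mathbb R^n$. Its inverse at $x$ is found by starting from $S_1=\{1,\dots,n\}$ and setting, for $k=1,\dots,n$,*

$$m_k=\min_{i\in S_k}\frac{(\Pi_{S_k}x)_i}{(\Pi_{S_k}b)_i},\qquad s_{\pi(k)}=m_k,\qquad S_{k+1}=S_k\setminus\{\pi(k)\}, \tag{3.4}$$

*where $\pi(k)$ attains the minimum. For every open interval $\mathcal I$, the set $T(\mathcal I^n)$ is convex, and $T(\Omega)=\Omega$.*

PROOF. Apply (3.4) to an arbitrary $x$. The vector $\Pi_{S_k}x-m_kw_{S_k}$ is nonnegative and lies in $\mathbb R^{S_{k+1}}$. It is therefore fixed by $\Pi_{S_{k+1}}$, which gives

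$$\Pi_{S_k}x-m_kw_{S_k}=\Pi_{S_{k+1}}x-m_kw_{S_{k+1}}\ge0 .$$

The equality says that $E_kx=m_ke_k$, and the inequality gives $m_{k+1}\ge m_k$. Thus $x=T(s)$, and $T$ is onto.

Conversely, let $x=T(s)$, and let $\pi$ be any nondecreasing ordering of $s$. By (3.2),

$$\Pi_{S_k}x-m_kw_{S_k}=\sum_{l>k}(m_l-m_{l-1})w_{S_l}.$$

By (2.5) this vector is nonnegative, and its coordinate $i\in S_k$ vanishes exactly when $s_i=m_k$. By induction on $k$, every run of (3.4) follows a nondecreasing ordering of $s$ and returns $s$. So $T$ is one to one. Its inverse is linear on each of finitely many closed cones covering $\mathbb R^n$, and hence is continuous.

Finally, put $a=R^{-1}b>0$. We claim that

$$\min_is_i=\min_i\frac{x_i}{b_i},\qquad \max_is_i=\max_i\frac{(R^{-1}x)_i}{a_i}. \tag{3.5}$$

The first identity is (3.4) with $k=1$. For the second, write

$$R^{-1}(m_nb-x)=\sum_{k\ge2}(m_k-m_{k-1})R^{-1}(b-w_{S_k}).$$

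By (2.4), the vector $R^{-1}(b-w_S)$ vanishes on $S$ and equals $R_U^{-1}b_U>0$ on the complement $U$. So the sum is nonnegative and vanishes at $\pi(n)$, which proves the claim. By (3.5), $T(\mathcal I^n)$ is defined by linear inequalities and $T(\Omega)=\Omega$. ∎

The recursion (3.4) is a Cholesky factorization with pivoting and takes $O(n^3)$ operations. Now define

$$H(x)=K(T^{-1}x).$$

This self-adjoint matrix is a Lipschitz function of $x$. Its eigenvalues are the coordinates of $T^{-1}x$, and $x=H(x)b$.

LEMMA 3.2. *If $h$ is $C^1$ on $(0,\infty)$, then the map $x\mapsto h(H(x))b$ is $C^1$ on $\Omega$, with Jacobian $h'(H(x))$.*

PROOF. On the closed cone belonging to an ordering $\pi$ we have $m_k=\langle x,e_k\rangle/|e_k|^2$, so the map is $\sum_k h(\langle x,e_k\rangle/|e_k|^2)e_k$. This expression has Jacobian $\sum_kh'(m_k)E_k=h'(H(x))$. The finitely many cones that contain a given point cover a neighborhood of it, and they all give the same Jacobian there. So the map is differentiable, and its Jacobian is continuous because $H$ is. ∎

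Let $f$ be $C^1$ on $(0,\infty)$ with $f'>0$. Choose $g$ and $\Phi$ with $g'=1/f'$ and $\Phi'=gf'$. The scalar $f$-divergence for unit variance is

$$D^1_f(s,t)=\Phi(s)-\Phi(t)-g(t)\{f(s)-f(t)\}.$$

The pair $(f,g)$ is a conjugate pair in the sense of Zhang (2004). Every such divergence extends to correlated responses.

PROPOSITION 3.1. *Let $b$ be admissible. The map $F(x)=f(H(x))b$ is a $C^1$ diffeomorphism of $\Omega$ onto a convex open set. The $F$-divergence exists and equals*

$$D(x,z)=\sum_{k,l}\langle e_k(x),e_l(z)\rangle\,D^1_f\big(m_k(x),m_l(z)\big), \tag{3.6}$$

*where $m_k(x)$ and $e_k(x)$ are given by (3.4) and (3.1).*

PROOF. Since $f$ preserves order, $F=T\circ f\circ T^{-1}$, with $f$ acting componentwise. By Lemma 3.1, $F$ is a bijection onto a convex open set. By Lemma 3.2, its Jacobian is the invertible matrix $J=f'(H)$.

Put $G(x)=g(H(x))b$, which has Jacobian $J^{-1}$, and define $\phi$ by $\phi(F(x))=\langle b,\Phi(H(x))b\rangle$. By Lemma 3.2, the derivative of this function of $x$ in the direction $v$ is

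$$\langle b,g(H)f'(H)v\rangle=\langle G(x),Jv\rangle .$$

Hence $\nabla\phi(F(x))=R^{-1}G(x)$, and $\phi$ is $C^2$ with Hessian $R^{-1}J^{-2}$. Self-adjointness of $J$ means that $JR=RJ'$, so this Hessian equals $(JRJ')^{-1}$, as (2.1) requires. Formula (2.2) now reads

$$D(x,z)=\langle b,\Phi(H(x))b\rangle-\langle b,\Phi(H(z))b\rangle-\langle G(z),F(x)-F(z)\rangle. \tag{3.7}$$

Expanding in the two orthogonal bases, each of which sums to $b$, gives (3.6). ∎

PROOF OF EXISTENCE IN THEOREM 2.1. Let $F_p(x)=H(x)^pb=T((T^{-1}x)^p)$. These maps are $C^1$ and depend continuously on $p$. They satisfy (a)–(c), because $T$ is positively homogeneous, $T(\Omega)=\Omega$ and $T(\mathbf 1)=b$. For $f(t)=t^p$ with $0<p<2$, take $g(t)=t^q/(pq)$ and $\Phi(t)=t^2/(2q)$. Since $\langle b,H(x)^2b\rangle=|x|^2$, formula (3.7) becomes (2.3). ∎

*Note A.* Taking $f(t)=t^p/p$ for real $p\ne0$, and $f(t)=\log t$ for $p=0$, extends Vos's family for all $\lambda$. With $d=1$, the values $p=2,4,-2$ give correlated versions of the Poisson deviance and of Pearson's and Neyman's statistics. Some of the weights in (3.6) can be negative, so its positivity comes from the convexity of $\phi$ and not from the individual terms.

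*Note B.* For $s\ge0$, the vectors $s$ and $T(s)$ have the same zero coordinates. So for $p>0$ the map $F_p$ extends continuously to the closed orthant $\bar\Omega$ and preserves each pattern of zeros. By (3.7), the divergence is then finite for all data $x\in\bar\Omega$ and means $z\in\Omega$.

The maps $F_p$ have locally Lipschitz derivatives. Correlation rules out a $C^2$ family.

PROPOSITION 3.2. *If the map $F_2$ constructed above is $C^2$, then $R=I$.*

PROOF. The Jacobian of $F_2$ is $2H$, so $H$ is differentiable at $b$. By (3.2) and (3.3), $H$ is positively homogeneous on $\mathbb R^n$ and $H(b+v)=I+H(v)$. Hence $H$ is linear. Its values on the cone of one ordering commute, and that cone spans $\mathbb R^n$, so all its values commute. In particular the projections $H(w_{\{i\}})=\Pi_{\{i\}}$ commute. The coordinate axes are therefore orthogonal, and $R^{-1}$ is diagonal. ∎

## 4. Necessity and uniqueness

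Now let $\{F_p\}$ be any power family with base point $b\in\Omega$. We do not assume that $b$ is admissible, and we recover the matrix $H$ from the family itself.

LEMMA 4.1. *There is a continuous field $H(x)$ of self-adjoint positive definite matrices on $\Omega$, with $H(cx)=cH(x)$ for $c>0$, such that $F_p(x)=H(x)^pb$ for all $p>0$. For every $C^1$ function $h$ on $(0,\infty)$, the map $x\mapsto h(H(x))b$ is $C^1$ with Jacobian $h'(H(x))$.*

PROOF. Let $pN_p(x)$ be the Jacobian of $F_p$, which is invertible by (a). Differentiate a divergence once in $x$ in the direction $u$, then once in $z$ in the direction $v$, and set $z=x$. By (2.1) and (2.2) the result is $-\langle u,v\rangle$. From (2.3) it is $-\langle N_pu,N_qv\rangle$. Hence

$$N_{2-p}(x)^*N_p(x)=I,\qquad 0<p<2. \tag{4.1}$$

The chain rule gives $N_{pr}(x)=N_p(F_r(x))N_r(x)$. Given $\alpha,\beta>0$, put $r=(\alpha+\beta)/2$ and apply (4.1) at the point $F_r(x)$ with $p=\alpha/r$. This yields

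$$N_\beta(x)^*N_\alpha(x)=N_r(x)^*N_r(x). \tag{4.2}$$

Taking $\beta=1$ shows that every $N_\alpha(x)$ is self-adjoint and positive definite. Since the right side of (4.2) is symmetric in $\alpha$ and $\beta$, these matrices commute, and

$$\log N_\alpha+\log N_\beta=2\log N_{(\alpha+\beta)/2}.$$

Put $H=N_2$. It is continuous, and it is homogeneous of degree one by (b). As $N_1=I$, we obtain $N_p=H^{p-1}$ for all dyadic rationals $p>0$. Euler's identity for the homogeneous map $F_p$ gives $F_p(x)=H(x)^{p-1}x$ for these $p$, and continuity in $p$ extends this to all $p>0$.

Let $p\to0$ through dyadic values. Locally uniformly, $F_p(x)$ tends to $H(x)^{-1}x$ and its Jacobian $pH^{p-1}$ tends to zero. So $H(x)^{-1}x$ is constant on $\Omega$. By (c) the constant is $b$, and therefore $F_p(x)=H(x)^pb$.

The last assertion has now been proved for $h(t)=t^k$, $k=0,1,2,\dots$, and hence for polynomials. It follows in general by approximating $h$ and $h'$ uniformly on compact sets. ∎

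The next lemma is where we use the requirement that each $F_p$ maps $\Omega$ onto itself.

LEMMA 4.2. *If $h$ is nonnegative and nondecreasing on $(0,\infty)$, then $h(H(x))b\in\bar\Omega$ for all $x\in\Omega$.*

PROOF. Fix $x_0\in\Omega$. Only the values of $h$ at the eigenvalues of $H(x_0)$ matter, so we may assume that $h$ is smooth and vanishes near zero. For $\tau\ge0$, the function $f_\tau(t)=t+\tau h(t)$ is then a diffeomorphism of $(0,\infty)$. Put $v_\tau=h\circ f_\tau^{-1}$. By Lemma 4.1, the equation

$$\dot x(\tau)=v_\tau(H(x(\tau)))\,b,\qquad x(0)=x_0,$$

has a maximal solution in $\Omega$, defined on some interval $[0,\tau^*)$.

For smooth $g$, the function $g_\tau=g\circ f_\tau^{-1}$ satisfies $\partial_\tau g_\tau+g_\tau'v_\tau=0$. Using Lemma 4.1 again,

$$\frac{d}{d\tau}\,g_\tau(H(x(\tau)))b=(\partial_\tau g_\tau+g_\tau'v_\tau)(H(x(\tau)))\,b=0 .$$

Thus $g_\tau(H(x(\tau)))b=g(H(x_0))b$ for every $g$ and every $\tau<\tau^*$. For a given $\tau$, choose $g(t)=f_\tau(t)^p$. This gives

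$$F_p(x(\tau))=f_\tau(H(x_0))^p\,b. \tag{4.3}$$

Suppose that $\tau^*<\infty$. Then the eigenvalues of $f_\tau(H(x_0))$, $\tau<\tau^*$, stay in a compact subset of $(0,\infty)$. For a sufficiently small fixed $p$, the right side of (4.3) therefore stays in a closed ball $\mathcal K\subset\Omega$ about $b$. So $x(\tau)$ stays in the compact set $F_{1/p}(\mathcal K)\subset\Omega$, which contradicts maximality.

Hence $\tau^*=\infty$. With $p=1$, equation (4.3) shows that $x_0+\tau h(H(x_0))b\in\Omega$ for all $\tau\ge0$. Divide by $\tau$ and let $\tau\to\infty$. ∎

Let $P(y)$ be the point of $\bar\Omega$ nearest to $y$. It is characterized by three conditions: $P(y)\in\bar\Omega$; $\langle y-P(y),z\rangle\le0$ for all $z\in\bar\Omega$; and $\langle y-P(y),P(y)\rangle=0$.

LEMMA 4.3. *For $x\in\Omega$ and $t>0$,*

$$(H(x)-tI)_+\,b=P(x-tb). \tag{4.4}$$

PROOF. Call the left side $P_t(x)$, and put $Q_t(x)=\min(H(x),t)\,b$. Then

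$$x-tb=P_t(x)+\{Q_t(x)-tb\}.$$

The two terms are orthogonal, because $(u-t)_+\{\min(u,t)-t\}=0$ for all $u$. By Lemma 4.2, $P_t(x)\in\bar\Omega$.

If $h$ is $C^1$ and nondecreasing, then $h(H(x))b$ has a self-adjoint nonnegative definite Jacobian on the convex set $\Omega$. Approximating $\min(\cdot,t)$ by such functions gives

$$\langle Q_t(z)-Q_t(x),z-x\rangle\ge0,\qquad x,z\in\Omega .$$

Replace $z$ by $cz$. For large $c$, all eigenvalues of $H(cz)=cH(z)$ exceed $t$, so $Q_t(cz)=tb$. Dividing by $c$ and letting $c\to\infty$ gives $\langle Q_t(x)-tb,z\rangle\le0$ for $z\in\Omega$, and hence for $z\in\bar\Omega$. All three conditions hold. ∎

PROOF OF UNIQUENESS AND NECESSITY IN THEOREM 2.1. Since $u^2=2\int_0^\infty(u-t)_+dt$ for $u>0$, equation (4.4) gives

$$F_2(x)=2\int_0^\infty P(x-tb)\,dt .$$

So $R$ and $b$ determine $F_2$, its Jacobian $2H$, and every $F_p=H^pb$. This proves uniqueness.

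It remains to prove (2.5). Fix $i\in S$, put $S'=S\setminus\{i\}$, and let $U$ be the complement of $S$. Let $e$ be the unit vector in $\mathbb R^S$ that is orthogonal to $\mathbb R^{S'}$ and has $e_i>0$; here $e_i$ denotes its $i$-th coordinate. Then $(\Pi_Sb)_i=e_i\langle e,b\rangle$, so we must show that $\langle e,b\rangle>0$.

Let $\mathbf 1_{S'}$ and $\mathbf 1_U$ be indicator vectors. Put $y_0=\varepsilon(\mathbf 1_{S'}-R\mathbf 1_U)$, with $\varepsilon>0$ so small that $x_0=b+y_0$ lies in $\Omega$. The vector $R\mathbf 1_U$ is orthogonal to $\mathbb R^S$, so $\Pi_{S'}y_0=\varepsilon\mathbf 1_{S'}$ and $\langle e,y_0\rangle=0$. We claim that for $y$ near $y_0$,

$$P(y)=\Pi_{S'}y+\langle e,y\rangle_+\,e. \tag{4.5}$$

Call the right side $z$. It is positive on $S'$, nonnegative at $i$ and zero on $U$. The vector

$$y-z=(y-\Pi_Sy)+\min(\langle e,y\rangle,0)\,e$$

is orthogonal to $z$. Moreover, $R^{-1}(y-z)$ is zero on $S'$ and close to $-\varepsilon$ on $U$. It is nonpositive at $i$, because $e_i(R^{-1}e)_i=|e|^2=1$. This verifies the three conditions and proves (4.5).

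By (4.4) and (4.5), for $(t,x)$ near $(1,x_0)$,

$$P_t(x)_i=e_i\,\langle e,x-tb\rangle_+. \tag{4.6}$$

For $t<t'$, the function $(u-t)_+-(u-t')_+$ is nonnegative and nondecreasing in $u$. By Lemma 4.2, $P_t(x)_i$ is therefore nonincreasing in $t$. At $x=x_0$ it equals $e_i\{(1-t)\langle e,b\rangle\}_+$, and so $\langle e,b\rangle\ge0$.

Suppose that $\langle e,b\rangle=0$, so that also $\langle e,x_0\rangle=0$. Let $\chi$ be a smooth probability density supported close to $1$, and put $h(u)=\int(u-t)_+\chi(t)\,dt$. By (4.6), the $i$-th coordinate of $h(H(x))b$ equals $e_i\langle e,x\rangle_+$ near $x_0$. This is not differentiable at $x_0$, which contradicts Lemma 4.1. Hence $\langle e,b\rangle>0$. ∎

## 5. Admissible correlation structures

For an exchangeable matrix with correlation $\rho\in(-1/(n-1),1)$, we have $R_U^{-1}\mathbf 1=\{1+(|U|-1)\rho\}^{-1}\mathbf 1>0$. So $\mathbf 1$ is admissible. In particular, every pair of responses has a power family.

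The criterion also holds when all partial correlations are nonnegative, that is, when $A=R^{-1}$ has nonpositive off-diagonal entries. Take $b=R\mathbf 1$, and let $S$ be the complement of $U$. The matrix $A_S^{-1}$ has nonnegative entries, so

$$R_U^{-1}b_U=\mathbf 1-A_{US}A_S^{-1}\mathbf 1\ge\mathbf 1 .$$

For responses observed over time, the shape of the correlation function matters. Let $\rho$ be a function on $[0,\infty)$ with $\rho(0)=1$. Assume that $R_{ij}=\rho(|t_i-t_j|)$ is positive definite for every finite design of distinct real times $t_i$.

PROPOSITION 5.1. (1) *If $\rho$ is decreasing and strictly convex, then every design has a power family with base point $\mathbf 1$.*

(2) *If $\rho'(0+)=0$ and $\rho'(h)<0$ for some $h>0$, then some design of four points has no power family, whatever the base point.*

PROOF. The first part uses the classical maximum principle for convex kernels; compare Hájek (1956). Fix $U$, and let $m$ minimize $m'R_Um$ over probability vectors, with minimum $c>0$. The function

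$$\psi(t)=\sum_{j\in U}m_j\,\rho(|t-t_j|)$$

satisfies $\psi(t_i)\ge c$ for all $i\in U$, with equality when $m_i>0$. It is strictly convex between consecutive points of the support of $m$, and it decreases strictly as $t$ moves outward from the extreme ones. Hence $\psi<c$ off the support. It follows that $m>0$ and $R_Um=c\mathbf 1$.

For the second part, take the design $(-\delta,0,h,h+\delta)$, and put $r=\rho(\delta)$, $u=\rho(h)$ and $v=\rho(h+\delta)$. The admissible vectors form a convex cone that is invariant under reversal of the design. If this cone is not empty, it contains a vector $(c,1,1,c)'$. Apply (2.5) to the regression of the first response on the second, and to the regression of the second on the first and third. This gives

$$c>r,\qquad 1-v^2>(r-uv)c+(u-rv).$$

Since $|u|<1$, we have $r-uv>0$ for small $\delta$. Then

$$1-v^2-(r-uv)r-(u-rv)>0. \tag{5.1}$$

But $r=1+o(\delta)$, so the left side of (5.1) equals

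$$-(1-v)(u-v)+o(\delta)=(1-u)\rho'(h)\,\delta+o(\delta),$$

which is negative for small $\delta$. ∎

COROLLARY 5.1. *Let $\rho(t)=\exp(-t^\alpha)$ with $0<\alpha\le2$. A power family exists for every finite design if and only if $\alpha\le1$.*

The boundary case $\alpha=1$ is the first order autoregression. Failure does not require unequal spacing. For four or more equally spaced observations with lag correlations $\rho_1>0$ and $\rho_2$, inequality (5.1) reduces to the necessary condition $1+\rho_2>\rho_1+\rho_1^2$. The sequence $\rho_k=0.8^{k^2}$ violates it.

Homogeneous transformations with a divergence do exist for every $R$, if we no longer ask that they map the orthant onto itself.

PROPOSITION 5.2. *For every positive definite $R$ there is a matrix $B$ with positive entries such that $BRB'$ is a positive definite exchangeable correlation matrix. If $\{F_p\}$ is the power family of $BRB'$ with base point $\mathbf 1$, then for each $p>0$ the map $x\mapsto F_p(Bx)$ is homogeneous of degree $p$ and has a divergence for $R$ in the sense of Definition 2.1.*

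PROOF. Let $\Sigma_\rho$ be the exchangeable matrix with correlation $\rho$. Choose a matrix $O$ with $OO'=I$ and $O'\mathbf 1=cR^{1/2}\mathbf 1$ for some $c>0$. Put $B=\Sigma_\rho^{1/2}OR^{-1/2}$, so that $BRB'=\Sigma_\rho$. As $\rho\uparrow1$, $B$ tends to $cn^{-1/2}\mathbf 1\mathbf 1'$. So its entries are positive for $\rho$ near $1$, and then $B\Omega\subset\Omega$. The potential that Proposition 3.1 provides for $F_p$ and $\Sigma_\rho$ satisfies (2.1) for the composite map and $R$. ∎

## 6. Minimum divergence estimators

Let $R$ be known and $b$ admissible, and let $\bar D(y,\mu)=\kappa^{-2}D(y^\kappa,\mu^\kappa)$ with $D$ as in Proposition 3.1. We use Vos's asymptotic setting, in which $n$ is fixed and the counts grow. Let $\mu(\beta)\in\Omega$ be a $C^1$ model on an open subset of $\mathbb R^m$, $m<n$. Assume that it is a homeomorphism onto its image and that its derivative $\dot\mu$ has full rank.

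PROPOSITION 6.1. *Suppose that $\sqrt N\{Y-\mu(\beta_0)\}$ converges in law to a normal vector with mean zero and variance $V(\mu(\beta_0))$. With probability tending to one, $\bar D(Y,\mu(\beta))$ has a minimizer, and any measurable choice $\hat\beta$ satisfies*

$$\hat\beta-\beta_0=(\dot\mu'V^{-1}\dot\mu)^{-1}\dot\mu'V^{-1}\{Y-\mu(\beta_0)\}+o_p(N^{-1/2}), \tag{6.1}$$

*with the matrices evaluated at $\beta_0$. Moreover, $2N\bar D(Y,\mu(\hat\beta))$ converges in law to $\chi^2_{n-m}$.*

PROOF. Put $X=Y^\kappa$, $z(\beta)=\mu(\beta)^\kappa$, $z_0=z(\beta_0)$ and $\hat z=z(\hat\beta)$. By (2.1) and the continuity of $J$,

$$D(x,z)=\tfrac12|x-z|^2\{1+o(1)\}\quad\text{as } x,z\to z_0. \tag{6.2}$$

By convexity of $\phi$, $D(x,z)$ increases as $F(z)$ moves away from $F(x)$ along a ray. So, given a neighborhood of $z_0$, $D(x,z)$ is bounded away from zero for $z$ outside it and $x$ close enough to $z_0$. Since $D(X,z_0)\to0$ in probability, a minimizer exists with probability tending to one and is consistent. From $D(X,\hat z)\le D(X,z_0)$ and (6.2), both $X-\hat z$ and $\hat\beta-\beta_0$ are $O_p(N^{-1/2})$.

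The estimating equation is

$$\dot z(\hat\beta)'R^{-1}J(\hat z)^{-1}\{F(X)-F(\hat z)\}=0 .$$

As $F$ is $C^1$, it gives $\dot z(\beta_0)'R^{-1}(X-\hat z)=o_p(N^{-1/2})$. Linearizing $z(\beta)$ and $Y^\kappa$ yields (6.1). To this order, $X-\hat z$ is the component of $X-z_0$ orthogonal to the columns of $\dot z(\beta_0)$. The limiting variance of $\sqrt N(X-z_0)$ is $\kappa^2R$, so the last assertion follows from (6.2). ∎

The leading term in (6.1) is that of the estimator of Liang and Zeger (1986) with working variance (1.1).

*Exchangeable Counts Example.* Let $d=1$, $b=\mathbf 1$ and $x=\sqrt y$, and let the common correlation be $\rho$. At each step of (3.4) all remaining responses have the same regression coefficients. So the ordering is that of the data, $x_{(1)}\le\dots\le x_{(n)}$, and

$$m_k=x_{(k)}+\frac{\rho}{1-\rho}\sum_{j<k}\{x_{(k)}-x_{(j)}\}.$$

For two responses with $x_1\le x_2$, the power transformation is

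$$F_p(x)=\left(x_1^p,\ \ \rho x_1^p+(1-\rho)\Big(\frac{x_2-\rho x_1}{1-\rho}\Big)^p\right)'.$$

If the model specifies a common mean, $z=c\mathbf 1$, then $H(z)=cI$, and (3.6) is minimized when

$$f(c)=\sum_k|e_k|^2f(m_k)\big/|\mathbf 1|^2 .$$

For the deviance, $p=2$, this gives $\hat\mu=x'R^{-1}x/\mathbf 1'R^{-1}\mathbf 1$. It reduces to the sample mean when $\rho=0$.

## 7. Conclusion and related research

For $d<2$, Vos's power family extends to a correlation matrix, in the sense of Definition 2.2, exactly when that matrix is hidden Minkowski. The base point is the only freedom. The divergences are exact quasi-likelihoods for transformed data, even when the original data have none.

The uncorrelated family also appears as the alpha-beta divergences of Cichocki et al. (2011). Geometrically, a divergence in Definition 2.1 is a dually flat structure for the constant metric $R^{-1}$, and $F$ is its affine parameter. The local existence of such structures for general metrics is studied by Amari and Armstrong (2014) and Bryant (2024). The Euclidean metric carries many of them (Kito (1999)), and homogeneous ones belong to the radiant Hessian structures of Fox (2021). Theorem 2.1 is a global statement: the group law and the boundary of the mean space together impose both an obstruction and uniqueness. We know of no earlier result of this kind for a nondiagonal $R$.

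The recursion (3.4) is familiar in another setting. It follows the path $t\mapsto P(x-tb)$, which is the parametric pivoting path of Pang and Chandrasekaran (1985). Admissibility is a version, with fixed signs, of the positive cone condition of Efron et al. (2004). What is new here is that this path generates divergences, and that every power family arises from it.

We have not classified divergences outside Definition 2.2, and we have not treated $d\ge2$ or an estimated $R$. Proposition 6.1 concerns large counts. It makes no claim about many small clusters, where a nonlinear transformation of the data generally biases the estimating equation.

## REFERENCES

Amari, S. and Armstrong, J. (2014). Curvature of Hessian manifolds, *Differential Geom. Appl.*, **33**, 1–12.

Bryant, R. L. (2024). Hessianizability of surface metrics, arXiv:2405.06998.

Cichocki, A., Cruces, S. and Amari, S. (2011). Generalized alpha-beta divergences and their application to robust nonnegative matrix factorization, *Entropy*, **13**, 134–170.

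Cottle, R. W., Pang, J.-S. and Stone, R. E. (1992). *The Linear Complementarity Problem*, Academic Press, Boston.

Cressie, N. and Read, T. R. C. (1984). Multinomial goodness-of-fit tests, *J. Roy. Statist. Soc. Ser. B*, **46**, 440–464.

Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression, *Ann. Statist.*, **32**, 407–499.

Fox, D. J. F. (2021). Conelike radiant structures, arXiv:2106.04270.

Hájek, J. (1956). Linear estimation of the mean value of a stationary random process with convex correlation function, *Czechoslovak Math. J.*, **6**, 94–117.

Hanfelt, J. J. and Liang, K.-Y. (1995). Approximate likelihood ratios for general estimating functions, *Biometrika*, **82**, 461–477.

Jørgensen, B. and Lauritzen, S. L. (2000). Multivariate dispersion models, *J. Multivariate Anal.*, **74**, 267–281.

Kito, H. (1999). On Hessian structures on the Euclidean space and the hyperbolic space, *Osaka J. Math.*, **36**, 51–62.

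Li, B. and McCullagh, P. (1994). Potential functions and conservative estimating functions, *Ann. Statist.*, **22**, 340–356.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models, *Biometrika*, **73**, 13–22.

Lovász, L. (1983). Submodular functions and convexity, *Mathematical Programming: The State of the Art*, 235–257, Springer, Berlin.

McCullagh, P. and Nelder, J. A. (1989). *Generalized Linear Models*, 2nd ed., Chapman and Hall, New York.

Morris, W. D. and Lawrence, J. (1989). Geometric properties of hidden Minkowski matrices, *SIAM J. Matrix Anal. Appl.*, **10**, 229–232.

Pang, J.-S. and Chandrasekaran, R. (1985). Linear complementarity problems solvable by a polynomially bounded pivoting algorithm, *Math. Programming Stud.*, **25**, 13–27.

Vos, P. W. (1992). Minimum $f$-divergence estimators and quasi-likelihood functions, *Ann. Inst. Statist. Math.*, **44**, 261–279.

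Zhang, J. (2004). Divergence function, duality, and convex analysis, *Neural Comput.*, **16**, 159–195.
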